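\documentclass[12pt]{amsart}
\usepackage{amsmath, amssymb, bm}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem*{remarks}{Remarks}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\rms}{\mathrm{rms}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\mA}{\bm{A}}
\newcommand{\mB}{\bm{B}}
\newcommand{\mC}{\bm{C}}
\newcommand{\mD}{\bm{D}}
\newcommand{\mI}{\bm{I}}
\newcommand{\mM}{\bm{M}}
\newcommand{\mV}{\bm{V}}
\newcommand{\mW}{\bm{W}}
\newcommand{\va}{\bm{a}}
\newcommand{\vb}{\bm{b}}
\newcommand{\vc}{\bm{c}}
\newcommand{\ve}{\bm{e}}
\newcommand{\vf}{\bm{f}}
\newcommand{\vh}{\bm{h}}
\newcommand{\vs}{\bm{s}}
\newcommand{\vu}{\bm{u}}
\newcommand{\vv}{\bm{v}}
\newcommand{\vw}{\bm{w}}
\newcommand{\vx}{\bm{x}}
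\newcommand{\vy}{\bm{y}}
\newcommand{\vz}{\bm{z}}

\begin{document}
\setlength{\parindent}{0in}
\parskip 7.2pt

\title[The noise threshold of the two-subspace method]{The Noise Threshold of the Two-subspace Kaczmarz Method and the Cost of Speed on Coherent Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The two-subspace Kaczmarz method of Needell and Ward projects onto two random equations at a time, and it is much faster than the randomized Kaczmarz method when the rows are coherent. Its authors conjectured that its error threshold under noise grows only like $\sqrt R$, where $R$ is the scaled condition number, and that the dependence on the largest row correlation can be removed or improved. We determine how far this is true. For matrices with unit rows whose absolute correlations lie in $[\delta,\Delta]$, with $\delta<\Delta<1$ and $R$ large, the worst-case threshold is $\sqrt{(R+2)(1-\delta^2)/(1-\Delta^2)}$ times the noise level, to within a factor of two. We then show that a loss of this kind is forced by speed. Suppose an algorithm learns about the system only by reading equations, and halves the error after $R/K$ pairs of equations on the consistent systems of a more coherent subclass. Then on some noisy system of the class, at some iteration, its expected error is at least a constant times $\sqrt{K(1-\delta^2)R}$ times the noise level. For memoryless algorithms with uniform sampling this happens at infinitely many iterations. A thinned two-subspace method attains this tradeoff, up to a constant, for all $K$ between the speedups guaranteed for the original method on the class and on the subclass.
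\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}

We consider the recovery of a vector $\vx\in\RR^n$ from noisy measurements
$$
\vb=\mA\vx+\vw,
$$
where $\mA$ is a real $m\times n$ matrix of rank $n$, with $m>n\ge2$, and $\vw$ is an unknown fixed vector. The matrix is always \emph{standardized}: its rows $\va_1,\dots,\va_m$ are unit vectors. Its scaled condition number is $R=m/\sigma_{\min}^2(\mA)\ge n$. We measure the noise by $\|\vw\|_\infty$, or by the root mean square $\|\vw\|_{\rms}=\|\vw\|_2/\sqrt m\le\|\vw\|_\infty$.

The Kaczmarz method~\cite{K37} enforces one equation at a time by an orthogonal projection. Strohmer and Vershynin~\cite{SV09} proved exponential convergence for consistent systems when the equation is drawn at random. Needell~\cite{N10} showed that with noise the estimates $\vx_k$ satisfy
\begin{equation}\label{eq:rk}
\E\|\vx_k-\vx\|_2\le\Big(1-\frac1R\Big)^{k/2}\|\vx_0-\vx\|_2+\sqrt R\,\|\vw\|_\infty ,
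\end{equation}
and Zouzias and Freris~\cite{ZF13} replaced $\|\vw\|_\infty$ by $\|\vw\|_{\rms}$. The last term is called the \emph{error threshold}.

Single projections make little progress when the rows are nearly parallel. For such systems Needell and Ward~\cite{NW12,NW13} proposed to enforce two equations at once. Below, $\mA_S$ and $\vb_S$ consist of the rows and entries indexed by $S$, and $\mA_S^\dagger=\mA_S^T(\mA_S\mA_S^T)^{-1}$.

\begin{center}
\fbox{\begin{minipage}{.94\textwidth}
\textbf{Two-subspace Kaczmarz.} Given $\vx_0$, repeat for $k=1,2,\dots$
\begin{enumerate}
\item Draw a pair $S=\{r,s\}$ of distinct row indices uniformly at random.
\item Set $\vx_k\leftarrow\vx_{k-1}+\mA_S^\dagger(\vb_S-\mA_S\vx_{k-1})$.
\end{enumerate}
\end{minipage}}
\end{center}

\subsection{Coherent systems with noise}

Write $\mu_{r,s}=\langle\va_r,\va_s\rangle$. For $0\le\delta\le\Delta<1$, let $\cM(\delta,\Delta)$ be the class of all matrices as above, of any size, such that
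$$
\delta\le|\mu_{r,s}|\le\Delta\qquad\text{for all }r\ne s.
$$
On this class Needell and Ward~\cite[Theorem 3.1]{NW12} obtained the bound
\begin{equation}\label{eq:nw}
\E\|\vx_k-\vx\|_2\le\eta^{k/2}\|\vx_0-\vx\|_2+\frac{3}{1-\sqrt\eta}\cdot\frac{\|\vw\|_\infty}{\sqrt{1-\Delta^2}} .
\end{equation}
Here $\eta=(1-1/R)^2-D/R$, and $D\in[0,0.1]$ depends on $\delta$ and $\Delta$. The threshold in~\eqref{eq:nw} has order $R\|\vw\|_\infty/\sqrt{1-\Delta^2}$, which is much larger than the one in~\eqref{eq:rk}. They conjectured~\cite[Section 6.2]{NW12} that $R$ can be lowered to $\sqrt R$, and that the factor involving $\Delta$ can be removed or improved.

Several later results bear on this. Wu~\cite{W22} and He, Wang and Dong~\cite{HWD23} improved the noiseless rate, and the latter obtained a speedup of order $1/(1-\delta^2)$. Needell and Tropp~\cite{NT14} bounded the threshold for blocks drawn from a fixed partition, in terms of the conditioning of the blocks. Xiang, Xie and Zhang~\cite{XXZ25} bounded it for blocks drawn by volume sampling. For uniformly drawn blocks, the closest work is that of Goldshlager, Hu and Lin~\cite{GHL25}. They identify the limit of $\E\vx_k$ as a weighted least-squares solution, and they give $3\times2$ systems with bounded $R$ on which the error diverges as two rows become parallel. Thus $\Delta$ cannot disappear altogether. Their example leaves room for a threshold of order $(\sqrt R+(1-\Delta^2)^{-1/2})\|\vw\|_\infty$, in which $\Delta$ would be irrelevant for large $R$.

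Our first result shows that the two effects multiply, and that the relevant quantity is the ratio
$$
\Gamma=\frac{1-\delta^2}{1-\Delta^2}.
$$

\begin{theorem}\label{thm:main}
Let $0\le\delta\le\Delta<1$, and let $\vx_k$ be the estimates of the two-subspace Kaczmarz method.

{\rm(a)} For all $\mA\in\cM(\delta,\Delta)$, $\vw$, $\vx_0$ and $k$,
\begin{equation}\label{eq:upper}
\E\|\vx_k-\vx\|_2^2\le\Big(1-\frac{2}{(1-\delta^2)(R+2)}\Big)^k\|\vx_0-\vx\|_2^2+\Gamma(R+2)\|\vw\|_{\rms}^2 .
\end{equation}

{\rm(b)} Suppose $\delta<\Delta$. For every $R$ that is sufficiently large in terms of $\delta$ and $\Delta$, there are a matrix in $\cM(\delta,\Delta)$ with scaled condition number $R$ and a nonzero $\vw\in\{0,\pm1\}^m$ such that, for every $\vx_0$,
$$
\liminf_{k\to\infty}\E\|\vx_k-\vx\|_2\ge\frac12\sqrt{\Gamma(R+2)}\,\|\vw\|_\infty .
$$

{\rm(c)} For all $\mA\in\cM(\delta,\Delta)$ and $\vw$, the limit $\bar\vx=\lim_k\E\vx_k$ exists and satisfies
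$$
\|\bar\vx-\vx\|_2\le\frac{\Gamma+1}{2\sqrt\Gamma}\sqrt{R+2}\,\|\vw\|_{\rms}.
$$
Whenever $\delta<\Delta$, the constant $(\Gamma+1)/(2\sqrt\Gamma)$ is the best possible.
\end{theorem}

\begin{remarks}
{\bfseries 1.} The conjectured $\sqrt R$ is therefore correct. The factor $(1-\Delta^2)^{-1/2}$ can be improved to $\sqrt\Gamma$, and after that by at most a factor of two.

{\bfseries 2.} Part (a) is a short combination of known ideas, namely the orthogonal decomposition in~\cite{NT14} and the two-row case of the volume sampling identity in~\cite{RK20,XXZ25}. The main content of the theorem lies in the matching examples.

{\bfseries 3.} The noise in (b) is chosen with care. Theorem~\ref{thm:typical} shows that when $\Gamma\ge6$ the same order occurs for typical noise, and at every feasible scale of $R$.
\end{remarks}

\subsection{Other algorithms}

One may hope to keep the speed of the two-subspace method and repair its threshold, for instance by regularization, momentum, averaging or a nonlinear step size. Our second result limits all such attempts at once.

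A \emph{row-access method} is given $m$, $n$ and $\vx_0$. In each iteration it reads at most two equations $(\va_i,b_i)$, chosen in any adaptive or random way, and reports an estimate $\vx_k$. Its memory and arithmetic are unrestricted, so block methods are included by counting the rows they read. It has no other information about the system. In particular it is not told $R$, the least correlation of $\mA$, or the noise level.

The method is \emph{memoryless} if it draws its pairs of distinct rows uniformly and independently, and computes $\vx_k$ from $\vx_{k-1}$, the two equations and fresh randomness by a rule that does not depend on $k$. The rule need not be linear.

We say that a method has \emph{gain} $K$ on a class of matrices if
\begin{equation}\label{eq:gain}
\E\|\vx_k-\vx\|_2\le\frac12\|\vx_0-\vx\|_2\qquad\text{for }k=\lceil R/K\rceil,
\end{equation}
for every $\vx_0$ and every consistent system from the class with $R$ sufficiently large. By~\eqref{eq:rk}, the randomized Kaczmarz method with two projections per iteration has gain $1$. By~\eqref{eq:upper}, the two-subspace method has gain $1/(1-\delta^2)$ on $\cM(\delta,\Delta)$.

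Finally, the \emph{thinned} two-subspace method with parameter $K$ carries out the projection onto the drawn pair with probability $\min\{1,K(1-\mu_{r,s}^2)\}$, and otherwise sets $\vx_k=\vx_{k-1}$.

\begin{theorem}\label{thm:any}
Let $0\le\delta\le\delta'<\Delta<1$ and $K\ge1$.

{\rm(a)} Suppose a row-access method has gain $K$ on $\cM(\delta',\Delta)$. Then there are systems with $\mA\in\cM(\delta,\Delta)$, $\vw\ne\bm0$ and arbitrarily large $R$ on which the method, started at $\vx_0=\vx=\bm0$, satisfies
$$
\sup_k\E\|\vx_k-\vx\|_2\ge\frac1{12}\sqrt{K(1-\delta^2)R}\;\|\vw\|_\infty .
$$
If the method is memoryless, then on these systems, for every $\vx_0$,
$$
\limsup_{k\to\infty}\E\|\vx_k-\vx\|_2\ge\frac1{26}\sqrt{K(1-\delta^2)R}\;\|\vw\|_\infty .
$$

{\rm(b)} Suppose $1/(1-\delta^2)\le K\le1/(1-\delta'^2)$. The thinned method with parameter $K$ is memoryless and has gain $K$ on $\cM(\delta',\Delta)$. On $\cM(\delta,\Delta)$ it satisfies~\eqref{eq:upper} with $\Gamma$ replaced by $K(1-\delta^2)$.
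\end{theorem}

\begin{remarks}
{\bfseries 1.} Take $\delta=0$. Suppose a row-access method obeys a bound of the form~\eqref{eq:rk} on all systems and for all $k$, with threshold $H\sqrt R\|\vw\|_\infty$ for some $H\ge1$. Then its gain is at most $144H^2$ on every class $\cM(\delta',\Delta)$ with $\delta'<\Delta$, however coherent. No such method combines the noise guarantee of the standard method with the unbounded speedup of the two-subspace method.

{\bfseries 2.} The proof is an indistinguishability argument of the kind familiar in query complexity. Epperly, Goldshlager and Webber~\cite[Appendix B]{EGW24} prove a different lower bound for row-access methods, on the number of entries needed to approximate the least-squares solution to a given accuracy. Theorem~\ref{thm:any} instead ties speed without noise to error with noise. In this respect it resembles Bakushinskii's theorem~\cite{B84} on regularization without knowledge of the noise level.
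\end{remarks}

\subsection{Organization}

Section~\ref{sec:proofs} proves Theorem~\ref{thm:main} through a sequence of lemmas. Section~\ref{sec:typical} treats typical noise and early stopping. Section~\ref{sec:any} proves Theorem~\ref{thm:any}. In Section~\ref{sec:numerics} we evaluate $\Gamma$ for the experiments of~\cite{NW12}, and in Section~\ref{sec:discuss} we discuss the hypotheses and what remains open.

\section{Main Results}\label{sec:proofs}

We begin with the upper bounds, treating the original and thinned methods together. Fix $K\in[1,\infty]$, where $K=\infty$ means no thinning, and put
$$
g(\mu)=\min\Big\{K,\frac1{1-\mu^2}\Big\}.
$$
Define a symmetric $m\times m$ matrix $\mW=\mW(\mA)$ by
\begin{equation}\label{eq:W}
\vu^T\mW\vu=\frac1{m^2-m}\sum_{r\ne s}g(\mu_{r,s})\big(u_r^2+u_s^2-2\mu_{r,s}u_ru_s\big),
\end{equation}
where the sum is over ordered pairs. For $K=\infty$ this is the weight matrix of~\cite{GHL25}. Our first lemma describes one iteration in terms of $\mW$ and the error $\ve_k=\vx_k-\vx$.

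\begin{lemma}\label{lem:step}
We have $\mA^T\mW\mA\preceq\mI$. Conditionally on $\ve_{k-1}=\ve$,
\begin{align}
\E\,\ve_k&=(\mI-\mA^T\mW\mA)\ve+\mA^T\mW\vw,\label{eq:mean}\\
\E\|\ve_k\|_2^2&=\|\ve\|_2^2-\ve^T\mA^T\mW\mA\ve+\vw^T\mW\vw.\label{eq:square}
\end{align}
\end{lemma}

\begin{proof}
Let $\mI_S$ consist of the rows of the $m\times m$ identity indexed by $S=\{r,s\}$, and let $\chi$ be the indicator that the projection is carried out. Given $S$, the mean of $\chi$ is $(1-\mu_{r,s}^2)g(\mu_{r,s})$. Also
$$
(\mA_S\mA_S^T)^{-1}=\frac1{1-\mu_{r,s}^2}\begin{pmatrix}1&-\mu_{r,s}\\-\mu_{r,s}&1\end{pmatrix}.
$$
Hence $\mW=\E[\chi\,\mI_S^T(\mA_S\mA_S^T)^{-1}\mI_S]$. With the orthogonal projection $\bm P_S=\mA_S^\dagger\mA_S$, this gives
$$
\mA^T\mW\mA=\E[\chi\bm P_S],\quad \mA^T\mW\vw=\E[\chi\mA_S^\dagger\vw_S],\quad \vw^T\mW\vw=\E[\chi\|\mA_S^\dagger\vw_S\|_2^2].
$$
When $\chi=1$ we have $\ve_k=(\mI-\bm P_S)\ve+\mA_S^\dagger\vw_S$, and the two terms are orthogonal. When $\chi=0$ we have $\ve_k=\ve$. All three claims follow.
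\end{proof}

Next we compare $\mW$ with a matrix whose spectrum is known.

\begin{lemma}\label{lem:compare}
Let $\mA\in\cM(\delta,\Delta)$ and $\mV=\frac2{m-1}\big(\mI-\frac1m\mA\mA^T\big)$. Then $\mV$ is positive definite, $g(\delta)\mV\preceq\mW\preceq g(\Delta)\mV$, and
\begin{equation}\label{eq:V}
\mA^T\mV\mA\succeq\frac{2m}{m-1}\cdot\frac{\mI}{R+2},\qquad \vw^T\mV\vw\le\frac{2m}{m-1}\|\vw\|_{\rms}^2 .
\end{equation}
\end{lemma}

\begin{proof}
The expression $u_r^2+u_s^2-2\mu_{r,s}u_ru_s$ is nonnegative and vanishes for $r=s$. Its sum over $r\neq s$ is therefore
$$
2m\|\vu\|_2^2-2\|\mA^T\vu\|_2^2=(m^2-m)\,\vu^T\mV\vu .
$$
Since $g(\delta)\le g(\mu_{r,s})\le g(\Delta)$, the comparison of $\mW$ with $\mV$ follows.

The matrix $\bm\Sigma=\mA^T\mA/m$ has trace $1$ and least eigenvalue $1/R$. As $n\ge2$, its eigenvalues lie in $[1/R,1-1/R]$. Thus $\bm0\prec\mV\preceq\frac2{m-1}\mI$, which gives the second part of~\eqref{eq:V}. Moreover
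$$
\mA^T\mV\mA=\frac{2m}{m-1}\bm\Sigma(\mI-\bm\Sigma)\succeq\frac{2m}{m-1}\cdot\frac{R-1}{R^2}\,\mI ,
$$
and $(R-1)(R+2)\ge R^2$ because $R\ge2$.
\end{proof}

\begin{lemma}\label{lem:upper}
Let $\mA\in\cM(\delta,\Delta)$ and $\kappa=g(\Delta)/g(\delta)$. Then
\begin{equation}\label{eq:general}
\E\|\ve_k\|_2^2\le\Big(1-\frac{2g(\delta)}{R+2}\Big)^k\|\ve_0\|_2^2+\kappa(R+2)\|\vw\|_{\rms}^2 .
\end{equation}
Furthermore, $\E\,\ve_k$ converges to
\begin{equation}\label{eq:bias}
\bar\ve=(\mA^T\mW\mA)^{-1}\mA^T\mW\vw,
\end{equation}
and $\|\bar\ve\|_2\le\frac{\kappa+1}{2\sqrt\kappa}\sqrt{R+2}\,\|\vw\|_{\rms}$.
\end{lemma}

\begin{proof}
Let $\lambda$ be the least eigenvalue of $\mA^T\mW\mA$. By Lemmas~\ref{lem:step} and~\ref{lem:compare},
\begin{equation}\label{eq:lambda}
\frac{2m}{m-1}\cdot\frac{g(\delta)}{R+2}\le\lambda\le1,\qquad \vw^T\mW\vw\le\frac{2m}{m-1}g(\Delta)\|\vw\|_{\rms}^2 .
\end{equation}
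Iterating~\eqref{eq:square} gives
\begin{equation}\label{eq:instance}
\E\|\ve_k\|_2^2\le(1-\lambda)^k\|\ve_0\|_2^2+\frac{\vw^T\mW\vw}{\lambda},
\end{equation}
and~\eqref{eq:general} follows. Since $\|\mI-\mA^T\mW\mA\|<1$, iterating~\eqref{eq:mean} gives~\eqref{eq:bias}.

The last claim follows from a standard proof of the Kantorovich inequality. Put $\alpha=g(\delta)$, $\beta=g(\Delta)$ and
$$
\mM=\mV^{-1/2}\mW\mV^{-1/2},\qquad \vy=\mV^{1/2}\mA\bar\ve,\qquad \vz=\mV^{1/2}\vw .
$$
Equation~\eqref{eq:bias} implies $\vy^T\mM\vy=\vy^T\mM\vz$. The spectrum of $\mM$ lies in $[\alpha,\beta]$, so $\mM^2+\alpha\beta\mI\preceq(\alpha+\beta)\mM$. Therefore
\begin{align*}
2\sqrt{\alpha\beta}\,\|\mM\vy\|_2\|\vy\|_2&\le\|\mM\vy\|_2^2+\alpha\beta\|\vy\|_2^2\\
&\le(\alpha+\beta)\,\vy^T\mM\vz\le(\alpha+\beta)\|\mM\vy\|_2\|\vz\|_2 .
\end{align*}
Hence $\|\vy\|_2\le\frac{\kappa+1}{2\sqrt\kappa}\|\vz\|_2$. Now use~\eqref{eq:V} to bound $\|\vy\|_2$ from below and $\|\vz\|_2$ from above.
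\end{proof}

For $K=\infty$ we have $\kappa=\Gamma$, so this proves Theorem~\ref{thm:main}(a) and the inequality in (c). The number $1-\lambda$ in~\eqref{eq:instance} is the best one-step factor for consistent systems. Consequently~\eqref{eq:upper} also holds with any other valid one-step factor, such as the $\eta$ of~\cite[Lemma 2.2]{NW12}.

We turn to the lower bounds, and take $K=\infty$ for the rest of the section. The idea is that $\mW$ gives a row more weight when it is close to most other rows. We use one large cluster of rows, which is heavily weighted, and one small cluster, which is lightly weighted but will determine $R$.

A \emph{regular simplex} with $N$ vertices is a set of $N$ unit vectors in $\RR^{N-1}$ with pairwise inner products $-1/(N-1)$. The vertices sum to zero, and the average of their outer products is $\mI/(N-1)$.

\begin{lemma}\label{lem:clusters}
Let $0\le\delta<\Delta<1$ and $\varepsilon>0$. There is a standardized $m\times(n-1)$ matrix $\mB$ of full column rank, with $m>n\ge3$ and all correlations in the open interval $(\delta,\Delta)$, and there are nonzero $\vu_1,\vu_2\in\{0,\pm1\}^m$ with disjoint supports, such that
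$$
\mB^T\vu_i=\bm0,\qquad \mW(\mB)\vu_i=\omega_i\vu_i\qquad(i=1,2),
$$
where $\omega_1,\omega_2>0$, $|\omega_1/\omega_2-\Gamma|\le\varepsilon$ and $\|\vu_1\|_2^2\ge(1-\varepsilon)m$.
\end{lemma}

\begin{proof}
Choose $\delta<\delta_0<\Delta_0<\Delta$ so that $\Gamma_0=(1-\delta_0^2)/(1-\Delta_0^2)$ is within $\varepsilon/2$ of $\Gamma$. Choose $N\ge2$ so that
$$
\Delta_1=\Delta_0-\frac{1-\Delta_0}{N-1}>\delta_0 .
$$
Let $\vc_1,\vc_2\in\RR^2$ be unit vectors with inner product $\delta_0/\Delta_0$. For $\ell\ge1$, take $2\ell+2$ regular simplices with $N$ vertices each, placed in the mutually orthogonal factors of $(\RR^{N-1})^{2\ell+2}$. Each vertex $\vs$ gives a row
$$
\big(\sqrt{\Delta_0}\,\vc_i,\ \sqrt{1-\Delta_0}\,\vs\big),
$$
with $i=1$ for the first $2\ell$ simplices and $i=2$ for the last two. This defines two clusters, of sizes $m_1=2\ell N$ and $m_2=2N$.

The correlation is $\Delta_1$ within a simplex, $\Delta_0$ between different simplices of one cluster, and $\delta_0$ between the clusters. Summing over a simplex shows that $(\vc_1,\bm0)$ and $(\vc_2,\bm0)$ lie in the row space, and then so does each $(\bm0,\vs)$. Hence $\mB$ has full column rank. It has $m-2\ell$ columns, so $n=m-2\ell+1<m$.

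Let $\vu_i$ equal $+1$ on half of the simplices of cluster $i$, $-1$ on the other half, and $0$ outside the cluster. Then $\mB^T\vu_i=\bm0$. By~\eqref{eq:W},
$$
(\mW\vu)_r=\frac2{m^2-m}\sum_{s\ne r}\frac{u_r-\mu_{r,s}u_s}{1-\mu_{r,s}^2}.
$$
Take $\vu=\vu_i$. If $r$ is outside cluster $i$, the sum vanishes because the entries of $\vu_i$ add to zero. If $r$ is in cluster $i$, the entries of $\vu_i$ on the other simplices of that cluster add to $-Nu_r$. It follows that $\mW\vu_i=\omega_i\vu_i$, with
$$
\frac{m^2-m}{2}\,\omega_i=\frac{N-1}{1+\Delta_1}+\frac{m_i-N+\Delta_0N}{1-\Delta_0^2}+\frac{m-m_i}{1-\delta_0^2}>0.
$$
As $\ell\to\infty$ we have $\omega_1/\omega_2\to\Gamma_0$ and $m_1/m\to1$. A large $\ell$ finishes the proof.
\end{proof}

\begin{proof}[Proof of the lower bounds in Theorem~\ref{thm:main}]
Take $\mB$, with rows $\vv_r$, from Lemma~\ref{lem:clusters}. Put
$$
G=\omega_1/\omega_2,\qquad \hat\vu_i=\vu_i/\|\vu_i\|_2,\qquad \vz=\hat\vu_1+\sqrt G\,\hat\vu_2 .
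$$
We append a small multiple of $\vz$ to $\mB$ as a new column. Let $\mA_\tau$ have the unit rows
$$
\big(\sqrt{1-\tau^2z_r^2}\;\vv_r,\ \tau z_r\big),\qquad r=1,\dots,m .
$$
Write $\mA_\tau=\mC_\tau\mD_\tau$ with $\mD_\tau=\diag(1,\dots,1,\tau)$. As $\tau\to0$, the matrix $\mC_\tau$ tends to $[\mB,\vz]$, which has full column rank because $\mB^T\vz=\bm0$. The correlations of $\mA_\tau$ tend to those of $\mB$. Thus $\mA_\tau\in\cM(\delta,\Delta)$ for small $\tau>0$, and $\mW_\tau=\mW(\mA_\tau)$ tends to $\mW_0=\mW(\mB)$, which is positive definite by Lemma~\ref{lem:compare}.

First we find $R$. The matrix
$$
\tau^2(\mA_\tau^T\mA_\tau)^{-1}=(\tau\mD_\tau^{-1})(\mC_\tau^T\mC_\tau)^{-1}(\tau\mD_\tau^{-1})
$$
tends to $\diag(0,\dots,0,\|\vz\|_2^{-2})$. Hence $\tau^2R\to m/(1+G)$. Since $R$ is continuous in $\tau$, it takes all sufficiently large values as $\tau\to0$.

Next we find the bias. By~\eqref{eq:bias},
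$$
\mD_\tau\bar\ve=(\mC_\tau^T\mW_\tau\mC_\tau)^{-1}\mC_\tau^T\mW_\tau\vw .
$$
We have $\mW_0\vz=\omega_2(G\hat\vu_1+\sqrt G\hat\vu_2)$, so $\mB^T\mW_0\vz=\bm0$ and $\vz^T\mW_0\vz=2G\omega_2$. The limit of $\mC_\tau^T\mW_\tau\mC_\tau$ is therefore block diagonal, and the last coordinate of $\tau\bar\ve$ tends to $\vz^T\mW_0\vw/(2G\omega_2)$. Combining the two limits, for each fixed $\vw$,
\begin{equation}\label{eq:limit}
\liminf_{\tau\to0}\frac{\|\bar\ve\|_2}{\sqrt{R+2}}\ge\frac{\sqrt{1+G}}{2G\sqrt m}\,\big|\langle G\hat\vu_1+\sqrt G\hat\vu_2,\vw\rangle\big| .
\end{equation}

For $\vw=\vu_1$, the right side of~\eqref{eq:limit} is at least $\frac12\sqrt{(1+G)(1-\varepsilon)}$. This exceeds $\frac12\sqrt\Gamma$ when $\varepsilon$ is small. Since $\|\vu_1\|_\infty=1$ and $\E\|\ve_k\|_2\ge\|\E\,\ve_k\|_2\to\|\bar\ve\|_2$, part (b) follows.

For $\vw=G\hat\vu_1+\sqrt G\hat\vu_2$, the right side of~\eqref{eq:limit} equals $\frac{G+1}{2\sqrt G}\|\vw\|_{\rms}$. Letting $\varepsilon\to0$ shows that the constant in (c) is the best possible.
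\end{proof}

\section{Typical Noise}\label{sec:typical}

The preceding example needs a large $R$ and a noise vector aligned with the matrix. We now give a matrix for which any noise that varies across the rows produces an error of the same order, with high probability in large dimension.

\begin{theorem}\label{thm:typical}
Let $0\le\delta<\Delta<1$ with $\Gamma\ge6$, and let $N\ge2$. There is a $2N\times(N+1)$ matrix $\mA\in\cM(\delta,\Delta)$ with
$$
\frac N{1-\delta}\le R\le\frac{12N}{1-\delta}
$$
and the following property. Let $\vw\ne\bm0$ be arbitrary, and let
$$
\sigma^2=\frac1{2N(N-1)}\sum_{i,j\le N}(w_i-w_j)^2
$$
be the sample variance of its first $N$ entries. Then for every $\vx_0$ and every $k\ge N/8$, the two-subspace method satisfies
$$
\PP\Big(\|\vx_k-\vx\|_2<\frac{\sigma}{48}\sqrt{\Gamma R}\Big)\le\exp\Big(-\frac{cN\sigma^4}{\|\vw\|_\infty^4}\Big),
$$
where $c>0$ is an absolute constant.
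\end{theorem}

\begin{proof}
Let $\vf_0,\dots,\vf_N$ be the coordinate basis of $\RR^{N+1}$. For $1\le i\le N$ put
$$
\va_i=\sqrt\Delta\,\vf_0+\sqrt{1-\Delta}\,\vf_i,\qquad \va_{N+i}=\sqrt\delta\,\vf_0+\sqrt{1-\delta}\,\vf_i,
$$
and give both rows the \emph{label} $i$. Rows with different labels have correlation $\delta$, $\sqrt{\delta\Delta}$ or $\Delta$. Rows with the same label have a correlation $\mu\ge\sqrt{\delta\Delta}$. Since $(1-\delta)/(1-\Delta)\ge\Gamma\ge6$,
$$
1-\mu=\frac12\|\va_i-\va_{N+i}\|_2^2\ge\frac12\big(\sqrt{1-\delta}-\sqrt{1-\Delta}\big)^2\ge\frac{1-\delta}6\ge1-\Delta .
$$
So all correlations lie in $[\delta,\Delta]$.

On the coordinates $0$ and $i$, the two rows with label $i$ form a $2\times2$ matrix whose least squared singular value is $1-\mu$. Hence for all $\vz$,
$$
\|\mA\vz\|_2^2\ge(1-\mu)\sum_{i=1}^N(z_0^2+z_i^2)\ge\frac{1-\delta}{6}\|\vz\|_2^2 .
$$
Also $\|\mA\vf_1\|_2^2\le2(1-\delta)$. This shows that $\mA\in\cM(\delta,\Delta)$ and proves the bounds on $R$. In particular,
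\begin{equation}\label{eq:NR}
\frac N{1-\Delta}\ge\frac{\Gamma R}{12}.
\end{equation}

Let $T=\lceil N/8\rceil$, and consider the window of iterations $k-T+1,\dots,k$. Call an iteration in the window \emph{isolated} if it draws two rows $i,j\le N$ and no other iteration in the window draws a row with label $i$ or $j$. Just after such an iteration the error $\ve$ satisfies $\langle\va_i,\ve\rangle=w_i$ and $\langle\va_j,\ve\rangle=w_j$. Subtracting,
$$
\sqrt{1-\Delta}\,\langle\vf_i-\vf_j,\ve\rangle=w_i-w_j .
$$
The remaining iterations in the window do not change coordinates $i$ and $j$. Different isolated iterations have disjoint labels, so
\begin{equation}\label{eq:Z}
\|\ve_k\|_2^2\ge\frac Z{1-\Delta},\qquad\text{where}\quad Z=\sum_{\text{isolated }\{i,j\}}\frac{(w_i-w_j)^2}2 .
\end{equation}

An iteration draws two of the first $N$ rows with probability $\frac{N-1}{2(2N-1)}\ge\frac16$. Given this, the mean of $(w_i-w_j)^2/2$ is $\sigma^2$. Each other iteration meets label $i$ or $j$ with probability at most $4/N$, and $4(T-1)/N\le1/2$. Thus $\E Z\ge T\sigma^2/12$.

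Let $Z'$ be the value of $Z$ computed with one iteration omitted from the window. Restoring that iteration, with any pair of rows, adds at most one term to the sum and removes at most two. Each term lies in $[0,2\|\vw\|_\infty^2]$. Hence $Z-Z'$ lies in a fixed interval of length $L=6\|\vw\|_\infty^2$, and changing one pair changes $Z$ by at most $L$. For a function of $T$ independent variables with this property, McDiarmid's inequality~\cite{M89} states that $\PP(Z\le\E Z-t)\le\exp(-2t^2/(TL^2))$. With $t=T\sigma^2/24$ we obtain
$$
\PP\Big(Z<\frac{N\sigma^2}{192}\Big)\le\exp\Big(-\frac{10^{-5}N\sigma^4}{\|\vw\|_\infty^4}\Big).
$$
The theorem follows from~\eqref{eq:NR} and~\eqref{eq:Z}, because $12\cdot192=48^2$.
\end{proof}

\begin{remarks}
{\bfseries 1.} For alternating signs $\sigma\ge\|\vw\|_\infty=1$, so the expected error is at least an absolute constant times $\sqrt{\Gamma R}$, for every $N\ge2$. By~\eqref{eq:lambda}, every matrix in $\cM(\delta,\Delta)$ has $2R\ge R+2\ge1/(1-\delta)$. As $N$ varies, the examples therefore cover every feasible $R$ up to a constant factor.

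{\bfseries 2.} For independent standard Gaussian noise and large $N$, with high probability $\sigma$ and $\|\vw\|_{\rms}$ are close to $1$ and $\|\vw\|_\infty=O(\sqrt{\log N})$. The threshold in~\eqref{eq:upper} has the right order for this noise as well.

{\bfseries 3.} Needell and Ward also ask when to stop the iteration. In this example stopping does not help. Take alternating signs, and let every coordinate of $\vx_0-\vx$ have magnitude at least $(1-\Delta)^{-1/2}$. For $k<N/8$ at least $3N/4$ coordinates are untouched, so the error is at least $\sqrt{\Gamma R}/4$ by~\eqref{eq:NR}. By a union bound, with probability at least $1-e^{-cN/2}$, no estimate with $k\le e^{cN/2}$ has error below $\sqrt{\Gamma R}/48$. Within that time even a stopping rule that knows $\vx$ cannot avoid the factor $\sqrt\Gamma$.
\end{remarks}

\section{Limits on Further Improvements}\label{sec:any}

We now prove Theorem~\ref{thm:any}. We construct a consistent system with a bounded right-hand side and a very large solution. A fast method must move toward that solution before it has read most of the equations. Changing a single equation then lowers $R$, so that the same move becomes an overreaction to noise. The first lemma says that the change is likely to go unnoticed.

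\begin{lemma}\label{lem:hide}
Let $\mB\vx^\star=\vu$ be a consistent system with $m=8k$ equations. Suppose that on this system a row-access method satisfies $\E\|\vx_k-\vx^\star\|_2\le\frac12\|\vx_0-\vx^\star\|_2$ for every $\vx_0$. Fix a unit vector $\va$, and let $\mathcal S_j$ be the system in which the $j$th equation is replaced by $(\va,0)$.

{\rm(i)} For some $j$, the method run on $\mathcal S_j$ from $\vx_0=\bm0$ has $\E\|\vx_k\|_2\ge\frac38\|\vx^\star\|_2$.

{\rm(ii)} If the method is memoryless, then on every $\mathcal S_j$ and from every $\vx_0$ it has $\limsup_t\E\|\vx_t\|_2\ge\frac16\|\vx^\star\|_2$.
\end{lemma}

\begin{proof}
(i) Run the method from $\bm0$ on the original system and on every $\mathcal S_j$, using the same randomness. Call the $k$th estimates $\vy$ and $\vy^{(j)}$. If the original run does not read equation $j$ in its first $k$ iterations, then $\vy^{(j)}=\vy$. For every outcome this holds for at least $m-2k=3m/4$ indices. Hence
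$$
\frac1m\sum_{j=1}^m\E\|\vy^{(j)}\|_2\ge\frac34\E\|\vy\|_2\ge\frac34\big(\|\vx^\star\|_2-\E\|\vy-\vx^\star\|_2\big)\ge\frac38\|\vx^\star\|_2 .
$$

(ii) Run the method on $\mathcal S_j$, and fix a time $t$ with $\E\|\vx_t\|_2<\frac16\|\vx^\star\|_2$. Let $\vy$ be the result of $k$ iterations on the original system, started at $\vx_t$ and using the indices and randomness of iterations $t+1,\dots,t+k$. The method is memoryless, so the hypothesis applies conditionally on $\vx_t$ and gives
$$
\E\|\vy-\vx^\star\|_2\le\frac12\E\|\vx_t-\vx^\star\|_2\le\frac7{12}\|\vx^\star\|_2 .
$$
With probability at least $1-2k/m=3/4$, index $j$ is not drawn in these $k$ iterations, and then $\vx_{t+k}=\vy$. Therefore
$$
\E\|\vx_{t+k}\|_2\ge\frac34\|\vx^\star\|_2-\E\|\vy-\vx^\star\|_2\ge\frac16\|\vx^\star\|_2 .
$$
So for every $t$, at least one of $\E\|\vx_t\|_2$ and $\E\|\vx_{t+k}\|_2$ is at least $\frac16\|\vx^\star\|_2$.
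\end{proof}

For one row to change $R$, the matrix $\mB$ should have only one small singular value. Its correlations must also lie in a prescribed narrow interval. We therefore need a highly redundant family of nearly orthogonal vectors. The following is a centered version of DeVore's polynomial construction~\cite{D07}.

\begin{lemma}\label{lem:frame}
Let $p$ be an odd prime, $d=p(p-1)$ and $m=pd$. There are unit vectors $\vh_1,\dots,\vh_m\in\RR^d$ and signs $u_1,\dots,u_m$ such that $|\langle\vh_r,\vh_s\rangle|\le1/(p-1)$ for $r\ne s$, and
$$
\sum_ru_r=0,\qquad\sum_r\vh_r=\sum_ru_r\vh_r=\bm0,\qquad\sum_r\vh_r\vh_r^T=p\,\mI .
$$
\end{lemma}

\begin{proof}
Let $\vs_y$, $y\in\mathbb F_p$, be the vertices of a regular simplex in $\RR^{p-1}$. There are $m$ polynomials $\phi$ of degree exactly two over $\mathbb F_p$. For each of them put
$$
\vh_\phi=p^{-1/2}\big(\vs_{\phi(t)}\big)_{t\in\mathbb F_p}\in\RR^d .
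$$
Two distinct polynomials agree at $j\le2$ points, and the inner product of their vectors is
$$
\frac1p\Big(j-\frac{p-j}{p-1}\Big)=\frac{j-1}{p-1}.
$$
Let $u_\phi=+1$ for half of the $p-1$ possible leading coefficients and $u_\phi=-1$ for the others. Fix the leading coefficient and draw the other two uniformly. The values $\phi(t)$ are then uniform and pairwise independent, so $\vh_\phi$ has mean zero and second moment $\mI/d$. Summing over the leading coefficients gives the stated identities.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:any}]
(a) Fix $\nu\in(\delta',\Delta)$. Let $p\equiv1\pmod8$ be a prime, which we take sufficiently large throughout. Use the vectors and signs of Lemma~\ref{lem:frame}. Then $k=m/8$ is an integer, and we put $\tau^2=1/(Kk)$. Let $\mB$ be the $m\times(d+2)$ matrix with unit rows
$$
\vv_r=\big(\sqrt\nu,\ \tau u_r,\ \sqrt{1-\nu-\tau^2}\;\vh_r\big).
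$$
By Lemma~\ref{lem:frame},
$$
\mB^T\mB=\diag\big(m\nu,\ 8/K,\ p(1-\nu-\tau^2)\mI\big),
$$
and all correlations tend to $\nu$ uniformly as $p\to\infty$. Hence $\mB\in\cM(\delta',\Delta)$, and its scaled condition number is $Km/8=Kk$.

The vector $\vx^\star=(0,1/\tau,\bm0)$ satisfies
$$
\mB\vx^\star=\vu,\qquad\|\vx^\star\|_2^2=Km/8 .
$$
The method has gain $K$ on $\cM(\delta',\Delta)$, so~\eqref{eq:gain} is exactly the hypothesis of Lemma~\ref{lem:hide}. We apply that lemma with
$$
\va=\big(\gamma,\sqrt{1-\gamma^2},\bm0\big),\qquad\gamma=\min\Big\{\nu,\frac{1+\delta^2}2\Big\}^{1/2}.
$$
Let $\mA$ and $\vb$ be the matrix and right-hand side of any one of the systems $\mathcal S_j$. We regard it as a noisy system with $\vx=\bm0$ and $\vw=\vb$, so that $\|\vw\|_\infty=1$.

The correlations of $\va$ with the other rows tend to $\gamma\sqrt\nu$. Both $\gamma^2$ and $\nu$ exceed $\delta$, so $\delta<\gamma\sqrt\nu\le\nu<\Delta$. Thus all correlations of $\mA$ lie in $[\delta,\Delta]$.

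It remains to bound the least singular value of $\mA$. We have
$$
\vv_j^T(\mB^T\mB)^{-1}\vv_j=\frac2m+\frac1p\le\frac12 .
$$
Hence $\vv_j\vv_j^T\preceq\frac12\mB^T\mB$, and
$$
\mA^T\mA=\mB^T\mB-\vv_j\vv_j^T+\va\va^T\succeq\diag\Big(\frac{m\nu}2,\ 0,\ \mI\Big)+\va\va^T .
$$
The matrix on the right is block diagonal. Its leading $2\times2$ block has determinant $\frac{m\nu}2(1-\gamma^2)$ and trace $\frac{m\nu}2+1$, and its least eigenvalue is at least their quotient. Since $1-\gamma^2\ge(1-\delta^2)/2$,
$$
\sigma_{\min}^2(\mA)\ge\frac{m\nu}{m\nu+2}(1-\gamma^2)\ge\frac49(1-\delta^2).
$$
So $\mA\in\cM(\delta,\Delta)$, and its scaled condition number satisfies
$$
d+2\le R\le\frac{9m}{4(1-\delta^2)} .
$$
In particular $R\to\infty$ with $p$, and
$$
\|\vx^\star\|_2^2=\frac{Km}8\ge\frac{K(1-\delta^2)R}{18}.
$$
Both claims now follow from Lemma~\ref{lem:hide}, because $\frac3{8\sqrt{18}}>\frac1{12}$ and $\frac1{6\sqrt{18}}>\frac1{26}$.

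(b) The thinned method is memoryless by definition. For the stated range of $K$ we have $g(\delta)=1/(1-\delta^2)$ and $g(\delta')=g(\Delta)=K$. On $\cM(\delta,\Delta)$, inequality~\eqref{eq:general} is thus the claimed bound. On $\cM(\delta',\Delta)$, with $\vw=\bm0$ and $k=\lceil R/K\rceil$, it gives
$$
\E\|\ve_k\|_2\le\Big(1-\frac{2K}{R+2}\Big)^{k/2}\|\ve_0\|_2\le e^{-R/(R+2)}\|\ve_0\|_2 ,
$$
and the last factor is below $1/2$ for $R\ge5$.
\end{proof}

\section{Numerical Comparison}\label{sec:numerics}

Needell and Ward point to their experiments as evidence that the factor $(1-\Delta^2)^{-1/2}$ comes only from their proof. We have run no new experiments. The following table is computed from the rounded coherence parameters reported for their six noisy systems~\cite[Figures 5 and 6]{NW12}.

\begin{center}
\begin{tabular}{c|cccccc}
$\delta$ & 0.651 & 0.933 & 0.964 & 0.965 & 0.981 & 0.993\\
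$\Delta$ & 0.932 & 0.985 & 0.992 & 0.991 & 0.995 & 0.998\\ \hline
$(1-\Delta^2)^{-1/2}$ & 2.8 & 5.8 & 7.9 & 7.5 & 10.0 & 15.8\\
$\sqrt\Gamma$ & 2.1 & 2.1 & 2.1 & 2.0 & 1.9 & 1.9
\end{tabular}
\end{center}

In these matrices the angles between the rows all shrink together, and $\sqrt\Gamma$ stays near $2$. For each of them Theorem~\ref{thm:main} guarantees a threshold of about twice that of the standard method. These experiments therefore did not enter the regime of large $\Gamma$, where some pairs of rows are much closer than others.

\section{Discussion}\label{sec:discuss}

The worst-case threshold of the two-subspace method exceeds that of the standard method by a factor of order $\sqrt\Gamma$, the ratio of the largest to the smallest allowed sine of an angle between rows. Two different constructions produce this factor. In Section~\ref{sec:typical} the error accumulates from many separate projections onto close pairs. In Section~\ref{sec:proofs} it is a bias. The limit~\eqref{eq:bias} is unchanged if the estimates are averaged, or if every step is multiplied by a fixed relaxation parameter in $(0,2)$, so neither device avoids Theorem~\ref{thm:main}(b).

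\subsection{The hypotheses of Theorem~\ref{thm:any}}

For methods with memory, the supremum in Theorem~\ref{thm:any}(a) cannot be replaced by a limit. A method may run the two-subspace iteration, store the equations it reads, and switch to the least-squares solution once it has seen them all. Its final error is at most $\sqrt R\|\vw\|_{\rms}$. What the theorem excludes for general methods is a guarantee valid at every iteration, which is the form taken by~\eqref{eq:rk} and~\eqref{eq:nw}.

The absence of side information is also needed. A method that is told the least absolute correlation $\delta$ of its input may run the thinned iteration with $K=1/(1-\delta^2)$. The accepted pairs then follow the volume sampling distribution of~\cite{RK20,XXZ25}, and Lemma~\ref{lem:upper} gives the rate in~\eqref{eq:upper} with threshold $\sqrt{R+2}\|\vw\|_{\rms}$. The loss in Theorem~\ref{thm:any} is thus the cost of adapting to a coherence that is not known in advance.

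\subsection{Future Work}

We have found the best constant for the bias. For the expected error, a factor of two remains between parts (a) and (b) of Theorem~\ref{thm:main}. The dimension of the examples in Theorem~\ref{thm:any} grows with $R$, and we do not know the optimal tradeoff when $n$ is held fixed. We also do not know whether the lower bound of that theorem is attained for gains above $1/(1-\delta'^2)$, where methods using more than two rows at a time are the natural candidates.

\end{document}
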